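\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\blacksquare$\medskip}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{With Two Secret Keys, the Correlation Cost\\ of Three Random Variables Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice, Bob and Charlie want to generate many copies of a distribution $Q(XYZ)$,
with vanishing variational error, from secret key and public communication. If
only Alice and Bob share a key, the trade-off between the two resources is given
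by a single-letter formula of Chitambar, Hsieh and Winter. We show that it becomes
uncomputable once Bob shares a second key with Charlie. No algorithm, given a
rational distribution on finite alphabets of arbitrary size, can locate the rate
region to within any fixed number of bits. The same holds for the region of key
rates when public communication is free but must reveal nothing about the outputs.
In particular, neither region has a single-letter description of the usual form
with computable cardinality bounds. The proof is a reduction from the subgroup
tests of Bowen, Chapman, Lubotzky and Vidick.
\end{abstract}

\section{Introduction}

One way to measure the correlation in a distribution is to ask what it costs to
create. Wyner \cite{Wyner} answered this question for two parties who hold shared
random bits: the cost is the common information $C(X:Y)=\min I(XY;W)$, minimized
over Markov chains $X-W-Y$. Renner and Wolf \cite{RW} posed a cryptographic
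version, in which the parties use secret key together with local operations and
public communication (LOPC) in the presence of an eavesdropper. Winter
\cite{Winter} found its complete rate region. Chitambar, Hsieh and Winter
\cite{CHW} then turned the third party into a collaborator, Charlie, who has to
produce his own part of $Q(XYZ)$. Their answer is again a single-letter formula,
and they asked what can be said in general about the rate at which private
correlation is exchanged for public correlation.

In these results at most one pair of parties holds a key. A theory of three-party
correlation should also allow a key between a second pair. The smallest such
network has Bob in the middle, sharing one key with Alice and another with Charlie.
It has no noisy channel and no external source, so one might expect a further
formula of the same kind. Indeed, if Bob has no output and the keys are unlimited,
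the least rate of his public message has a single-letter expression, due to Kurri,
Prabhakaran and Sarwate \cite{KPS}. For the related broadcast and line networks,
bounds and special cases are known \cite{CPC,VKB}. One-shot multipartite costs are
studied in \cite{JWYZ}.

We prove that there is no such formula. With two keys, the rate region cannot be
approximated by any algorithm (Theorem~\ref{thm:main}). This holds in the
\emph{collaborative model}, where public bits are counted. It also holds in an
\emph{adversarial model}, where they are free but an outside listener must learn
nothing about the outputs. The number of parties is three, the target is i.i.d.,
and the error is only required to vanish. The alphabets are finite, and their sizes
are part of the input.

Uncomputability has appeared in Shannon theory before. Li \cite{Li} and K\"uhne and
Yashfe \cite{KY} proved undecidability results for network coding and conditional
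independence, where the number of variables grows with the input. Elkouss and
P\'erez-Garc\'ia \cite{EP} used channels with memory. Recent preprints treat the
quantum capacity of a memoryless channel \cite{Qcap} and the capacity of Gaussian
networks \cite{Gcap}. The closest to our work is \cite{Qcap}, which starts, as we
do, from the undecidability of subgroup tests \cite{BCLV,BCV}. Those results do not
concern the cost of generating a distribution.

The reduction has two parts. The first is a covering problem in which Alice needs
pairs of vectors $(x,x')$ and Charlie needs combinations $x+tx'$ with partly random
slopes $t$. Every efficient code must identify Alice's pairs two by two across the
block, and these identifications are permutations that pass a given test. Linear
codes for sums go back to K\"orner and Marton \cite{KM}. The use of additive
combinatorics on sets with several small projections comes from work on the Kakeya
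problem \cite{Bourgain}, and cross-ratios govern a linear computation problem in
\cite{Sun}.

The second part deals with an obstacle specific to synthesis. The outputs must be
i.i.d., so they cannot display any identification across the block. We therefore
force Alice and Charlie to \emph{know} variables that they almost do not reveal.
This is possible because common information is highly sensitive to rare events
\cite{Witsenhausen,Winter}. Our tool here is the spread-set method of \cite{ALWZ},
in the form given by Park and Pham \cite{PP}.

Section~\ref{sec:lopc} describes what public communication can do with two keys,
and Section~\ref{sec:models} defines the models. The results are stated in
Section~\ref{sec:results} and the hard distributions are built in
Section~\ref{sec:construction}. Sections~\ref{sec:converse} and \ref{sec:direct}
contain the converse and the coding theorem. Four combinatorial lemmas are proved
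in the Appendix.

Logarithms are binary, $h$ is the binary entropy and $[n]=\{1,\dots,n\}$. We write
$\|\cdot\|_1$ for the $\ell_1$ distance and $d_H$ for the Hamming distance. A map
defined on an alphabet acts on words letter by letter. A $\vartheta$-\emph{random
subset} contains each element independently with probability $\vartheta$.

\section{Public Communication with Two Keys}
\label{sec:lopc}

Alice and Bob share a uniform key $K_1$, and Bob and Charlie share an independent
uniform key $K_2$. Everyone has unlimited local randomness. In an LOPC protocol the
three parties broadcast messages for any finite number of rounds, producing a
transcript $U$. They then output $\hat X^n$, $\hat Y^n$ and $\hat Z^n$.

Put $M_j=(U,K_j)$. Given the keys and the local randomness, the probability of a
transcript is a product of three factors, each depending only on what one party
holds. Hence the three local random sources remain independent given $UK_1K_2$, and
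\begin{equation}\label{eq:factor}
P(\hat X^n\hat Y^n\hat Z^n|M_1M_2)
 =P(\hat X^n|M_1)\,P(\hat Y^n|M_1M_2)\,P(\hat Z^n|M_2).
\end{equation}

With one key, the transcript can be replaced at no cost by public random bits that
are independent of the key \cite{CHW}. With two keys this is false.

\medskip\noindent\textit{Example:}
Let each key be one bit and let Bob announce $K_1\oplus K_2$. All three parties now
know two uniform bits. If the announcement is replaced by an independent public
bit, then Alice and Charlie are independent given that bit, and their mutual
information is at most one.

\section{The Models}
\label{sec:models}

\subsection{The Collaborative Scenario}

\begin{definition}
A triple $(R_P,R_1,R_2)$ is \emph{achievable} for $Q(XYZ)$ if, for every
$\epsilon>0$, there are LOPC protocols with arbitrarily large $n$ in which $K_j$
takes at most $2^{nR_j}$ values, $U$ takes at most $2^{nR_P}$ values, and
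$\|P(\hat X^n\hat Y^n\hat Z^n)-Q^n\|_1\le\epsilon$.
\end{definition}

For $R_2=0$ this is the problem solved in \cite{CHW}. The region is then given by
$R_P\ge I(XYZ;W)$ and $R_1\ge I(XY;V|W)$, where $XY-W-Z$ and $X-WV-Y$.

\subsection{The Adversarial Scenario}

\begin{definition}
A pair $(R_1,R_2)$ is \emph{secretly achievable} for $Q(XYZ)$ if, for every
$\epsilon>0$, there are LOPC protocols with arbitrarily large $n$ in which $K_j$
takes at most $2^{nR_j}$ values and
\[
\|P(\hat X^n\hat Y^n\hat Z^nU)-Q^n\times P(U)\|_1\le\epsilon .
\]
The \emph{key cost per link} is
$K(Q)=\inf\{R:(R,R)\text{ is secretly achievable}\}$.
\end{definition}

Here all three parties are honest, and the eavesdropper sees only $U$. If $Z$ is
constant, then $K(Q)=C(X:Y)$ \cite{Winter}.

\subsection{Covering Problems}

The last model is an auxiliary one. It is a combinatorial form of coordination in a
broadcast network \cite{CPC}.

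\begin{definition}
A \emph{covering problem} consists of a finite set $\Omega$, two \emph{labels}
$v_j:\Omega\to\mc V_j$, a surjection $s:\Omega\to\mc S$ called the \emph{visible
part}, and rates $r_1,r_2$. A $\delta$-\emph{cover} is a set
$\mc E\subseteq\Omega^n$, for some $n\ge1$, with
\[
|v_j(\mc E)|\le2^{n(r_j+\delta)}\quad(j=1,2),\qquad
|s(\mc E)|\ge2^{-\delta n}|\mc S|^n .
\]
\end{definition}

\section{Statement of Results}
\label{sec:results}

For an integer $k$, let $Q^{+k}$ be the distribution obtained from $Q$ by appending
the same $k$ uniform bits, independent of $XYZ$, to all three variables.

\begin{theorem}\label{thm:main}
There is an algorithm which, given a Turing machine and an integer $d\ge1$, outputs
positive integers $R_1,R_2$ and a finite list of rational distributions $Q(XYZ)$ on
finite alphabets with the following properties. Put $R_P=R_1+R_2$.
\begin{enumerate}
\item If the machine halts, then for some $Q$ in the list, $(R_1,R_2)$ is secretly
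achievable for $Q$ and $(R_P,R_1,R_2)$ is achievable for $Q^{+R_P}$. One public
message from Bob suffices.
\item If it does not halt, then for every $Q$ in the list, $(R_1+d,R_2+d)$ is not
secretly achievable for $Q$ and $(R_P+d,R_1+d,R_2+d)$ is not achievable for
$Q^{+R_P}$.
\end{enumerate}
\end{theorem}

Consider an algorithm whose input is a rational distribution and an integer rate
vector. We say that it \emph{locates the region within $d$ bits} if it accepts
whenever the vector is achievable, and rejects whenever the vector is not
achievable even after $d$ is added to each rate. Running such an algorithm on the
list would decide the halting problem. This gives the first assertion below; the
second is proved at the end of Section~\ref{sec:direct}.

\begin{corollary}\label{cor:cost}
For no $d$ is there an algorithm that locates the collaborative region, or the
adversarial region, within $d$ bits for all rational distributions on finite
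alphabets. No algorithm approximates $K(Q)$ within a fixed additive error for all
such $Q$.
\end{corollary}

By a \emph{finite-letter formula} we mean a description of the region, up to
closure, as a union over joint distributions of $X^kY^kZ^k\sim Q^k$ and finitely
many auxiliary variables. The distributions are subject to finitely many Markov
conditions. For each of them, finitely many nonzero nonnegative rational
combinations of the rates are bounded below by rational combinations of entropies.
All these data, including $k$ and the sizes of the auxiliary alphabets, must be
computable from the alphabets of $Q$. The formulas of \cite{Wyner,Winter,CHW} are
of this type, with $k=1$.

\begin{corollary}
Neither of the two regions has a finite-letter formula.
\end{corollary}

\begin{proof}
The admissible joint distributions form a compact semialgebraic set. By Tarski's
decision procedure one can list the cells of an arbitrarily fine rational grid that
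meet this set. Entropy has a computable modulus of continuity, so the formula would
let us locate the region within one bit.
\end{proof}

\section{The Construction}
\label{sec:construction}

\subsection{From a Machine to a Covering Problem}
\label{sec:cover}

A \emph{test} consists of a finite set $\mc G$ of generators, a finite set $\mc W$
of elements of the free group on $\mc G$, and a family $\mc D$ of subsets of
$\mc W$. An \emph{action} on $[n]$ assigns a permutation $i\mapsto ig$ to each
generator. A point $i$ \emph{passes} if $\{w\in\mc W:iw=i\}\in\mc D$.

\begin{theorem}[Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}]\label{thm:test}
From a Turing machine one can compute a test and a rational $\lambda\in(0,1]$ as
follows. If the machine halts, there is a finite action in which every point
passes. Otherwise, in every finite action, at least a fraction $\lambda$ of the
points fail.
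\end{theorem}

This is the combination of Theorems 7.3 and 7.4 of \cite{BCLV}, the latter proved
in \cite{BCV}, with all the challenges of the subgroup test imposed at once. See
also \cite[Prop.~2]{Qcap}.

By adding words that $\mc D$ ignores, we may assume that $\mc G\neq\emptyset$ and
that $\mc W$ contains the identity $e$ and is closed under deleting the first
letter of a reduced word. We may also assume that some member of $\mc D$ contains
$e$. If none does, no point can pass, and we substitute the test
$\mc W=\{e,g,g^2\}$, $\mc D=\{\{e,g\}\}$, which no point passes either. Put
\[
\ell=\lceil4|\mc W|/\lambda\rceil,\qquad \mc W_g=\{w\in\mc W:gw\in\mc W\}.
\]

A \emph{record} $b$ consists of
\begin{itemize}
\item pairs $a_w=(y_w,c_w)\in[\ell]^2$ for $w\in\mc W$, such that the set
$D(b)=\{w:c_w=c_e\}$ belongs to $\mc D$ and $y_w=y_e$ for all $w\in D(b)$;
\item digits $\alpha_{g\sigma},\beta_{g\sigma}\in\mathbb Z_6$ for $g\in\mc G$ and
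$\sigma\in\{1,2\}$.
\end{itemize}
Let $\mc B$ be the set of records. A record has two \emph{tags} for each generator,
\[
t_{g1}=\big(g,\alpha_{g1},\beta_{g1},(a_w)_{w\in\mc W_g}\big),\qquad
t_{g2}=\big(g,\alpha_{g2},\beta_{g2},(a_{gw})_{w\in\mc W_g}\big).
\]
Call $\Theta\subseteq\F_p$ \emph{rigid} if the identity is the only M\"obius
transformation that maps five distinct points of $\Theta$ into $\Theta$. Using
Lemma~\ref{lem:rigid}, choose a prime $p$ and identify the set of all tuples of the
above shape with a rigid set $\Theta\subseteq\F_p$. From now on tags are field
elements.

Let $L$ be a large integer and $q=p^L$. A \emph{payload} $\xi$ consists of vectors
$x_{g\sigma},x'_{g\sigma}\in\F_p^L$ for all $g,\sigma$. The set $\Omega$ consists of
all pairs $(\xi,b)$, and the labels are
\[
v_1=\xi,\qquad
v_2=\big(b,\ (x_{g\sigma}+t_{g\sigma}x'_{g\sigma})_{g,\sigma}\big).
\]
The visible part is $s=(s_1(\xi),s_2(b))\in\mc S_1\times\mc S_2$, where
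\[
s_1(\xi)=(x_{g1},x'_{g2})_{g\in\mc G},\qquad
s_2(b)=\big(y_e,(\alpha_{g1},\beta_{g2})_{g\in\mc G}\big).
\]
Here $\mc S_1=(\F_p^L)^{2|\mc G|}$ and
$\mc S_2=[\ell]\times\mathbb Z_6^{2|\mc G|}$, and $s$ is onto. The rates are
\[
r_1=2|\mc G|\log q,\qquad r_2=|\mc G|\log q+\log|\mc S_2| .
\]
Section~\ref{sec:perm} fixes $L$ and a rational $\delta\in(0,1)$, both computable
from the test and $\lambda$.

\subsection{From a Covering Problem to a Distribution}
\label{sec:dist}

Choose a rational $\eta\in(0,1/2)$ with $h(\eta)+\eta\log|\Omega|\le\delta/8$.
Consider the distributions on $\Omega$ under which $s$ is uniform. By rounding
their conditional distributions given $s$, compute a finite set $\mc N$ of rational
ones such that each of them is within $\ell_1$ distance $\eta$ of $\mc N$.

Let $N\ge d$ be a large integer and $\vartheta=N^{-4}$. Let $\mu_j$ be the
distribution of a $\vartheta$-random subset of $\mc V_j^N$. For $P\in\mc N$ we
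define $Q$ as follows. Draw $\omega\sim P^N$. For $j=1,2$ draw two independent sets
from $\mu_j$, add the element $v_j(\omega)$ to both, and call the results $F_j$ and
$G_j$. Put
\begin{equation}\label{eq:Q}
X=F_1,\qquad Y=(S,G_1,G_2)\ \text{ with } S=s(\omega),\qquad Z=F_2 .
\end{equation}
These distributions, one for each $P\in\mc N$, form the list in
Theorem~\ref{thm:main}. For $R_j$ we take an integer with
$0\le R_j-N(r_j+\delta/2)\le2$.

Two properties of $Q$ will be used. First, given $\omega$, each of the four sets
has density at most $1/\vartheta$ with respect to its $\mu_j$. The sets therefore
reveal little:
\begin{equation}\label{eq:leak}
I(\omega;F_1F_2G_1G_2|S)\le4\log(1/\vartheta)=16\log N .
\end{equation}
Second, every point in the support of $Q$ has a \emph{witness}, that is, an
$\omega\in\Omega^N$ with $s(\omega)=S$ and $v_j(\omega)\in F_j\cap G_j$ for
$j=1,2$.

The next two sections require $N$ to exceed finitely many computable bounds. The
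absolute constants in the theorems we cite are built into the algorithm.

\section{Converse}
\label{sec:converse}

We prove part 2) of Theorem~\ref{thm:main}. We first show that a protocol at either
of the stated rate vectors yields a $\delta$-cover. We then show that a
$\delta$-cover yields an action in which less than a fraction $\lambda$ of the
points fail. By Theorem~\ref{thm:test}, the machine must then halt.

\subsection{Protocols Yield Covers}
\label{sec:lists}

Fix $Q$ in the list and a sequence of protocols with $n\to\infty$ and vanishing
error. In this subsection $O(\cdot)$ hides constants computable from the covering
problem, and $o(\cdot)$ refers to $n\to\infty$ with $N$ fixed.

There is a variable $T$ such that
\begin{equation}\label{eq:T}
H(M_j|T)\le n(R_j+2d)+o(n)\quad(j=1,2),\qquad
I(T;\hat X^n\hat Y^n\hat Z^n)=o(n).
\end{equation}
In the adversarial scenario take $T=U$ and use continuity of entropy. In the
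collaborative scenario let $T$ be Bob's copy of the appended bits, and let
$\hat X^n\hat Y^n\hat Z^n$ denote the outputs without these bits. By
\eqref{eq:factor}, Alice's copy is independent of $T$ given $M_1$, so Fano's
inequality gives $H(T|M_1)=o(n)$. Likewise $H(T|M_2)=o(n)$. Thus
\[
H(M_j|T)=H(M_j)-H(T)+o(n)\le n(R_P+R_j+2d)-nR_P+o(n).
\]
The second part of \eqref{eq:T} again follows by continuity. The rest of the
argument uses only \eqref{eq:factor}, \eqref{eq:T} and the closeness of the outputs
to $Q^n$.

Write $F_{ji},G_{ji},S_i$ for the components of the $i$th output letter. Let $W$
stand for $F_j$ or $G_j$. By \eqref{eq:T}, $I(W^n;M_j)=O(nN)$. Also
$D(P_{W^n}\|\mu_j^n)\le4n\log N+o(n)$, by the density bound and continuity.
Divergence from a product measure is superadditive, so
\begin{equation}\label{eq:div}
\sum_{i=1}^n\E\,D(P_{W_i|M_j}\|\mu_j)
\le I(W^n;M_j)+D(P_{W^n}\|\mu_j^n)=O(nN).
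\end{equation}
We shall use twice the data processing bound
\begin{equation}\label{eq:dp}
\nu(\mc A)\log\frac1{\mu(\mc A)}\le D(\nu\|\mu)+1 .
\end{equation}

Fix $i$, $j$ and a value of $M_j$. Let $\nu$ be the conditional distribution of
$F_{ji}$ and put
\[
\mc F_{ji}=\{F:\nu(F)\ge\mu_j(F)/2\}.
\]
Then $\nu(\mc F_{ji})\ge1/2$. Suppose that $D(\nu\|\mu_j)\le N^2$. By
\eqref{eq:dp}, $\mu_j(\mc F_{ji})\ge2^{-2N^2-2}$. For large $N$,
Lemma~\ref{lem:core} with $u=N^2$ gives a list $\Lambda_{ji}\subseteq\mc V_j^N$ of
size at most $2N^2+2$ with the following property. Call a set $G$ \emph{bad} if no
$F\in\mc F_{ji}$ satisfies $F\cap G\subseteq\Lambda_{ji}$. Then the bad sets have
$\mu_j$-measure at most $2^{-N^2}$. If instead $D(\nu\|\mu_j)>N^2$, let
$\Lambda_{ji}$ be empty and call every set bad. In both cases the list and the
family of bad sets are functions of $M_j$.

Markov's inequality and \eqref{eq:dp} give
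\[
\Pr[G_{ji}\text{ is bad}]\le
\frac{\E\,D(P_{F_{ji}|M_j}\|\mu_j)+\E\,D(P_{G_{ji}|M_j}\|\mu_j)+1}{N^2}.
\]
By \eqref{eq:div}, the sum of these probabilities over $i$ is $O(n/N)$.

Call position $i$ \emph{explained} if some $\omega\in\Omega^N$ has $s(\omega)=S_i$
and $v_j(\omega)\in\Lambda_{ji}$ for both $j$. Condition on $M_1M_2\hat Y^n$, and
suppose that $i$ is unexplained although neither $G_{1i}$ nor $G_{2i}$ is bad.
Choose $F_j\in\mc F_{ji}$ with $F_j\cap G_{ji}\subseteq\Lambda_{ji}$. The triple
$(F_1,\hat Y_i,F_2)$ has no witness, so it lies outside the support of $Q$. By
\eqref{eq:factor}, it is output with conditional probability at least
$\frac14\min\mu_1\cdot\min\mu_2$, which is positive and independent of $n$. Since
the error vanishes, this situation has probability $o(1)$, uniformly in $i$. Hence
the expected number of unexplained positions is $O(n/N)$ for large $n$.

At an explained position let $\omega_i$ be an explaining word. Elsewhere let it be
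any word with $s(\omega_i)=S_i$. Then
\[
H(v_j(\omega_i)|M_j)\le1+\log(2N^2+2)+\Pr[i\text{ is unexplained}]\,N\log|\mc V_j| .
\]
For $\boldsymbol\omega=(\omega_1,\dots,\omega_n)\in\Omega^{nN}$ we get
$H(v_j(\boldsymbol\omega)|M_j)=O(n\log N)$. With \eqref{eq:T} this gives
\[
H(v_j(\boldsymbol\omega)|T)\le n\big(R_j+2d+O(\log N)\big),\qquad
H(s(\boldsymbol\omega)|T)=nN\log|\mc S|-o(n).
\]
If $N$ exceeds a computable bound and $n$ is large, it follows that
\begin{equation}\label{eq:entcover}
H(v_j(\boldsymbol\omega)|T)\le nN(r_j+\delta)-1,\qquad
H(s(\boldsymbol\omega)|T)\ge nN(\log|\mc S|-\delta)+2 .
\end{equation}

Take $k$ independent copies of $(T,\boldsymbol\omega)$. Consider the event that,
for each of $v_1$, $v_2$ and $s$, minus the logarithm of the conditional
probability of the observed word given $T^k$ is within $k$ of its mean. For large
$k$ this event has probability at least $1/2$. Fix a value of $T^k$ given which it
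still has probability at least $1/2$, and let $\mc E\subseteq\Omega^{knN}$ be the
set of words in the event. Counting with \eqref{eq:entcover} shows that $\mc E$ is
a $\delta$-cover.

\subsection{Covers Yield Permutations}
\label{sec:perm}

Let $\mc E\subseteq\Omega^n$ be a $\delta$-cover for the problem of
Section~\ref{sec:cover}. Passing to a Cartesian power, we may assume
$n\ge1/\delta$. Put
\[
\varepsilon=\sqrt\delta+1/L .
\]
In this subsection $O(\cdot)$ hides constants computable from the test and
$\lambda$. They do not depend on $L$, $\delta$ or $n$. We write $A\lesssim B$ for
$A\le B+O(\varepsilon n)$, and $\dim\mc A=\log_q|\mc A|$ for any finite set. A set
of size $2^{O(n)}$, such as $\mc B^n$, has $\dim\lesssim0$.

A \emph{slot} is a triple $(i,g,\sigma)\in[n]\times\mc G\times\{1,2\}$. Let
$I_\sigma$ be the set of slots with last entry $\sigma$, and put
$m=|I_1|=|I_2|=n|\mc G|$. A payload word is a pair $\xi=(x,x')\in\V\times\V$, where
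$\V=(\F_p^L)^{I_1\cup I_2}$. A record word has a \emph{tag word}
$t\in\Theta^{I_1\cup I_2}$, which acts on $\V$ by multiplication in each slot. Put
$\phi_t(x,x')=x+tx'$. The bound on $v_2(\mc E)$ implies
\begin{equation}\label{eq:small}
\dim\{\phi_t(\xi):(\xi,b)\in\mc E,\ t\text{ the tag word of }b\}\lesssim m .
\end{equation}

\medskip\noindent\textit{Step 1: five small projections.}
Let $\mc B(\xi)=\{b:(\xi,b)\in\mc E\}$. Call $\xi$ \emph{rich} if $s_2(\mc B(\xi))$
has density at least $2^{-2\delta n-1}$ in $\mc S_2^n$. At most
$2^{\delta n}|\mc S_1|^n$ payload words occur in $\mc E$. Those that are not rich
therefore account for at most $2^{-\delta n-1}|\mc S|^n$ elements of $s(\mc E)$.
Hence there is a set $\Xi$ of rich words on which $s_1$ is injective and for which
$\dim\Xi\gtrsim2m$.

Marton's inequality \cite{Marton} implies that a uniform word of length $n$ has
mean Hamming distance at most $\sqrt\kappa\,n$ from any set of density at least
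$2^{-\kappa n}$. For rich $\xi$ and $\mathbf s\in\mc S_2^n$, choose
$b(\xi,\mathbf s)\in\mc B(\xi)$ with visible part nearest to $\mathbf s$. For
uniform $\mathbf s$ we obtain
\begin{equation}\label{eq:near}
\E\,d_H\big(s_2(b(\xi,\mathbf s)),\mathbf s\big)\lesssim0 .
\end{equation}
Apply this to the five uniform words obtained from $\mathbf s$ by adding
$0,1,2,3$ or $4$ to all its $\mathbb Z_6$ digits. Every tag contains a visible
digit. So $\mc B(\xi)$ contains five record words whose tags are pairwise different
in all but $O(\varepsilon n)$ slots.

There are $2^{O(n)}$ such quintuples, so the same one serves for all $\xi$ in a set
$\Xi'\subseteq\Xi$ with $\dim\Xi'\gtrsim2m$. Alter its tag words in
$O(\varepsilon n)$ slots to get $t^1,\dots,t^5\in\Theta^{I_1\cup I_2}$ that are
pairwise different in \emph{every} slot. Altering one slot increases the dimension
of an image by at most one, so \eqref{eq:small} gives
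\[
\dim\phi_{t^k}(\Xi')\lesssim m\qquad(k=1,\dots,5).
\]

\medskip\noindent\textit{Step 2: a subspace.}
We have $\phi_{t^3}=\gamma_1\phi_{t^1}+\gamma_2\phi_{t^2}$ with multipliers
$\gamma_1,\gamma_2$ that vanish in no slot. The map
$(\gamma_1\phi_{t^1},\gamma_2\phi_{t^2})$ is a linear bijection of $\V\times\V$.
Apply Lemma~\ref{lem:subspace} to the image of $\Xi'$, with $M=q^m$ and
$J=q^{O(\varepsilon n)}$, and pull back. We obtain a subspace
$\mc H\subseteq\V\times\V$ and a set $\Xi''\subseteq\Xi'$ contained in one coset of
$\mc H$, with
\[
\dim\mc H\lesssim2m\lesssim\dim\Xi'' .
\]

Call a record word \emph{rare} if it lies in $\mc B(\xi)$ for fewer than
$|\Xi''|/(2|\mc B|^n)$ words $\xi\in\Xi''$. At most half of $\Xi''$ is paired with
a rare word. Fix $\xi_0\in\Xi''$ such that $\mc B(\xi_0)$ contains none.

Let $t$ be one of $t^1,\dots,t^5$, or the tag word of a member of $\mc B(\xi_0)$.
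In either case $\phi_t$ maps a subset of $\Xi''$ of dimension $\gtrsim2m$ onto a
set of dimension $\lesssim m$. Each fibre lies in a coset of $\mc H\cap\ker\phi_t$.
The largest fibre shows that
\begin{equation}\label{eq:kernel}
\dim(\mc H\cap\ker\phi_t)\gtrsim m .
\end{equation}

\medskip\noindent\textit{Step 3: the subspace is nearly a square.}
For a linear map $A$ put
\[
\Delta_{\mc H}(A)=\dim(\mc H+A\mc H)-\dim\mc H .
\]
This is the codimension in $\mc H$ of $\{\xi\in\mc H:A\xi\in\mc H\}$. It vanishes
on scalars, and both $\Delta_{\mc H}(A+B)$ and $\Delta_{\mc H}(AB)$ are at most
$\Delta_{\mc H}(A)+\Delta_{\mc H}(B)$. So the property $\Delta_{\mc H}\lesssim0$ is
preserved by any fixed noncommutative polynomial.

For $k\ne l$ let $\Pi_{kl}$ be the projection onto $\ker\phi_{t^k}$ along
$\ker\phi_{t^l}$. It maps
$(\mc H\cap\ker\phi_{t^k})\oplus(\mc H\cap\ker\phi_{t^l})$ into $\mc H$, so
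$\Delta_{\mc H}(\Pi_{kl})\lesssim0$ by \eqref{eq:kernel}. In each slot, $\Pi_{kl}$
acts on the pair $(x,x')$ by a matrix $\Pi_{kl}(\tau)\in\mathrm M_2(\F_p)$. This
matrix depends only on the quintuple $\tau$ of distinct tags in the slot.

Let $\tau$ range over all quintuples of distinct points of $\Theta$. We claim that
the tuples $(\Pi_{kl}(\tau))_\tau$ generate the whole algebra
$\prod_\tau\mathrm M_2(\F_p)$. For a single $\tau$, take a basis in which
$\Pi_{12}$ and $\Pi_{21}$ are the diagonal matrix units. Then $\Pi_{13}$ and
$\Pi_{23}$ supply the two off-diagonal units. So the generated algebra maps onto
each factor. Suppose that the maps onto the factors $\tau$ and $\tau'$ have the
same kernel. Automorphisms of $\mathrm M_2(\F_p)$ are inner, so one invertible
matrix conjugates every $\Pi_{kl}(\tau)$ to $\Pi_{kl}(\tau')$. It carries the five
lines of $\tau$ to those of $\tau'$, and rigidity forces $\tau=\tau'$. The kernels
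are therefore distinct maximal ideals, and the Chinese remainder theorem proves the
claim.

In particular, each matrix unit $E_{kl}$, $k,l\in\{1,2\}$, acting identically in
all slots, is a polynomial in the projections. The polynomial depends only on
$\Theta$, so $\Delta_{\mc H}(E_{kl})\lesssim0$. The space $\sum_{k,l}E_{kl}\mc H$
has the form $\mc C\times\mc C$ for a subspace $\mc C\subseteq\V$. Thus
\begin{equation}\label{eq:C}
\mc H\subseteq\mc C\times\mc C,\qquad\dim\mc C\lesssim m .
\end{equation}

\medskip\noindent\textit{Step 4: the two sides carry the same tags.}
Write $\mc C|_A$ for the projection of $\mc C$ to a set $A$ of slots. The map
$s_1(x,x')=(x|_{I_1},x'|_{I_2})$ is linear, and it is injective on $\Xi''$. Hence
$\dim\mc C|_{I_1}+\dim\mc C|_{I_2}\gtrsim2m$. Each term is at most $m$, so each is
$\gtrsim m$. Deleting a slot lowers the dimension by at most one, and therefore
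\begin{equation}\label{eq:info}
\dim\mc C|_A\gtrsim|A\cap I_\sigma|\qquad\text{for all }A\text{ and }\sigma=1,2 .
\end{equation}

Let $t$ be the tag word of a member of $\mc B(\xi_0)$. The space
$(\mc C\times\mc C)\cap\ker\phi_t$ is isomorphic to $\{x'\in\mc C:tx'\in\mc C\}$.
So \eqref{eq:kernel} and \eqref{eq:C} give $\Delta_{\mc C}(t)\lesssim0$.

Take four such tag words, and let $A$ be the set of slots where the four tags lie in
a prescribed subset of $\Theta^4$. The indicator $1_A$ is a polynomial of bounded
size in these words, so $\Delta_{\mc C}(1_A)\lesssim0$. Since
$\mc C+1_A\mc C=\mc C|_A\oplus\mc C|_{A^c}$, we get from \eqref{eq:info} that
$|A\cap I_1|+|A^c\cap I_2|\lesssim m$. The same holds with $I_1$ and $I_2$
exchanged. Hence
\begin{equation}\label{eq:balance}
\big||A\cap I_1|-|A\cap I_2|\big|\lesssim0 .
\end{equation}

\medskip\noindent\textit{Step 5: a matching of the slots.}
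Form a binary word $f$ by applying a function $\Theta^2\to\{0,1\}$, slot by slot,
to the tag words of two members of $\mc B(\xi_0)$. Let $\mc P$ be the set of all
pairs $(f|_{I_1},f|_{I_2})$ obtained in this way. The set of slots where two such
words differ satisfies \eqref{eq:balance}. So $\mc P$ preserves Hamming distances
up to $O(\varepsilon n)$, as Lemma~\ref{lem:iso} requires.

Let $\mathbf s,\tilde{\mathbf s}$ be independent and uniform in $\mc S_2^n$. Put
$B=b(\xi_0,\mathbf s)$ and $\tilde B=b(\xi_0,\tilde{\mathbf s})$, and let $t$ be
the tag word of $B$. Let $f$ record the parity of the digit $\alpha$ in each tag of
$\tilde B$. On $I_1$ this digit is visible. By \eqref{eq:near}, $f|_{I_1}$ is
within mean distance $O(\varepsilon n)$ of a uniform word that is independent of
$B$. So for each $\theta\in\Theta$, the restriction of $f\oplus1_{t=\theta}$ to
$I_1$ is also within that distance of a uniform word.

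Lemma~\ref{lem:iso} provides one bijection $\pi:I_2\to I_1$, and one constant word,
that work for $f$ and for all the words $f\oplus1_{t=\theta}$. Adding the
conclusions for $f$ and $f\oplus1_{t=\theta}$ cancels both $f$ and the constant
word. Summing over $\theta$ gives
\begin{equation}\label{eq:match}
\E\,\big|\{\iota\in I_2:t(\iota)\ne t(\pi\iota)\}\big|\lesssim0 .
\end{equation}
The bijection $\pi$ does not depend on $B$.

\medskip\noindent\textit{Step 6: the test.}
A tag names its generator. By \eqref{eq:match}, $\pi$ preserves $g$ in all but
$O(\varepsilon n)$ slots. So there are permutations $i\mapsto ig$ of $[n]$ such that
$\pi(i,g,2)=(ig,g,1)$, again with $O(\varepsilon n)$ exceptions. These form our
action.

Write $a_w(i)=(y_w(i),c_w(i))$ for the entries of the $i$th record $B_i$. For
$w\in\mc W_g$, \eqref{eq:match} gives $a_{gw}(i)=a_w(ig)$ outside a set of points of
expected size $O(\varepsilon n)$. Read backwards, the same relation handles words
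that begin with $g^{-1}$. Induction on the length of $w$ shows that
\begin{equation}\label{eq:words}
a_w(i)=a_e(iw)\qquad\text{for all }w\in\mc W,
\end{equation}
outside a set of expected size $O(\varepsilon n)$.

Say that $i$ has a \emph{collision} if $y_e(iw)=y_e(i)$ for some $w\in\mc W$ with
$iw\ne i$. The word $y_e$ is visible, so by \eqref{eq:near} the expected number of
points with a collision is at most $|\mc W|n/\ell+O(\varepsilon n)$.

Suppose that $i$ satisfies \eqref{eq:words} and has no collision. If $iw=i$, then
$c_w(i)=c_e(i)$, so $w\in D(B_i)$. If $w\in D(B_i)$, then $y_e(iw)=y_w(i)=y_e(i)$,
so $iw=i$. Thus $\{w:iw=i\}=D(B_i)\in\mc D$, and $i$ passes.

The fraction of failing points is therefore at most $\lambda/4+O(\varepsilon)$. We
fix $L$ and $\delta$ so that this is less than $\lambda$. This completes the proof
of part 2).\hfill$\blacksquare$

\section{Achievability}
\label{sec:direct}

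Suppose that the machine halts, and take an action on $[n_0]$ in which every point
passes.

\subsection{Permutations Yield Covers}

Join $i$ to $iw$ whenever $w\in\mc W$ and $iw\ne i$. This graph has degree at most
$2|\mc W|<\ell$, so it has a proper colouring $c:[n_0]\to[\ell]$, which we fix. For
any $y\in[\ell]^{n_0}$ put $a_w(i)=(y(iw),c(iw))$. Then $c_w(i)=c_e(i)$ exactly
when $iw=i$, so the conditions on a record hold at every $i$.

Match the slot $(i,g,2)$ with the slot $(ig,g,1)$. For each matched pair choose
$\alpha,\beta,x,x'$ freely, and use the same values in both slots. Let $\mc E$ be
the set of words obtained from all such choices and all $y$.

One slot of a pair shows $\alpha$ and $x$, and the other shows $\beta$ and $x'$.
So $s$ maps $\mc E$ bijectively onto $\mc S^{n_0}$. There are
$q^{2n_0|\mc G|}=2^{n_0r_1}$ payload words. Matched slots have equal tags, because
$a_{gw}(i)=a_w(ig)$, and hence equal values of $x+tx'$. The record word is
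determined by its visible part. Therefore
$|v_2(\mc E)|\le|\mc S_2|^{n_0}q^{n_0|\mc G|}=2^{n_0r_2}$, and $\mc E$ is a
$0$-cover.

\subsection{Covers Yield Protocols}

Let $P^*$ be the distribution of a uniformly chosen letter of a uniformly chosen
word of $\mc E$. It makes $s$ uniform, so some $P\in\mc N$ has
$\|P-P^*\|_1\le\eta$. We synthesize the distribution $Q$ built from this $P$.

Let $n=kN$ be a large multiple of $n_0N$, and let $\omega^*\in\Omega^n$ be a
concatenation of independent uniform words of $\mc E$. Draw an independent sample
from $P^n$. Rearrange it into a word $\bar\omega$ that agrees with $\omega^*$ in as
many positions as possible. By the law of large numbers,
$\E\,d_H(\bar\omega,\omega^*)\le\eta n$ for large $n$. By Fano's inequality and the
choice of $\eta$, both $H(\bar\omega|\omega^*)$ and $H(\omega^*|\bar\omega)$ are at
most $n\delta/8$.

Let $T$ be an independent uniform permutation of $[n]$, and put
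$\omega=\bar\omega\circ T$. Then $\omega$ has exactly the distribution $P^n$, and
\begin{align*}
H(v_j(\omega)|T)&=H(v_j(\bar\omega))\le n(r_j+\delta/8),\\
I(T;s(\omega))&=n\log|\mc S|-H(s(\bar\omega))\le n\delta/8 .
\end{align*}
Cut $\omega$ into $k$ blocks of length $N$ and apply \eqref{eq:Q} to each. This
gives $X^kY^kZ^k\sim Q^k$, and by \eqref{eq:leak}
\[
I_0:=I(T;X^kY^kZ^k)\le n\delta/8+16k\log N .
\]

We now code over $l$ copies of this experiment, as in \cite{CHW}. Draw a codebook
of $\lceil2^{l(I_0+1)}\rceil$ independent copies of $T^l$. Bob picks a codeword
uniformly and generates $\omega^l$ and his own output from it, through the
memoryless channel just described. He sends Alice the index of the codeword. He
also sends her the position of $v_1(\omega)^l$ in a conditionally typical set of
size at most $2^{l(H(v_1(\omega)|T)+1)}$. She then generates her sets $F_1$
locally. Charlie is treated in the same way with $v_2$.

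The soft covering lemma \cite{Wyner,Cuff} states that a random codebook of rate
above the mutual information of a memoryless channel yields an output whose
expected $\ell_1$ distance from the i.i.d.\ output tends to zero. Averaged over
codebooks, the probability of an atypical label also tends to zero. So suitable
codebooks synthesize $Q^{kl}$ with vanishing error. Per copy of $Q$, the message on
link $j$ has at most
\[
N(r_j+\delta/4)+16\log N+3
\]
bits for large $l$. This is less than $R_j-1$ once $N$ exceeds a computable bound.

Finally, Bob extends the two messages to lengths $klR_1$ and $klR_2$, adds the keys
$K_1$ and $K_2$ to them bit by bit, and broadcasts the results. The transcript
consists of $klR_P$ uniform bits that are independent of the outputs. So
$(R_1,R_2)$ is secretly achievable for $Q$. If all three parties append the
transcript to their outputs, they synthesize $Q^{+R_P}$ at rates $(R_P,R_1,R_2)$.
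This proves part 1), and with it Theorem~\ref{thm:main}.\hfill$\blacksquare$

\medskip
\begin{proof}[Proof of the second assertion of Corollary~\ref{cor:cost}]
Suppose that $R_1\ge R_2$; the other case is symmetric. For $Q$ in the list, form
$Q'$ by appending $R_1-R_2$ common uniform bits to $Y$ and $Z$ only. If the machine
halts, Bob and Charlie take these bits from their spare key, so $K(Q')\le R_1$ for
some $Q$.

Conversely, suppose that $(R_1+d,R_1+d)$ is secretly achievable for $Q'$. Let
$\Gamma$ be Bob's copy of the appended bits and put $T=(U,\Gamma)$. As before,
$H(\Gamma|M_2)=o(n)$, and so
\[
H(M_2|T)=H(M_2|U)-H(\Gamma|U)+o(n)\le n(R_2+d)+o(n).
\]
The other conditions in \eqref{eq:T} are immediate, so the machine halts by
Section~\ref{sec:converse}. For a machine that does not halt we thus have
$K(Q')\ge R_1+d$ for every $Q$ in the list. Since $d$ is arbitrary, the assertion
follows.
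\end{proof}

\section{Conclusion}

The cost of generating three random variables by LOPC has a single-letter formula
when there is one secret key, and cannot be computed when there are two. The
distributions behind this conclusion need no interaction: in the halting case one
encrypted broadcast attains the stated rates. The difficulty lies in choosing the
two codebooks so that they fit together.

Three questions are not settled here. Our argument limits the two key rates
separately, so it does not show that the least \emph{total} key rate $R_1+R_2$ is
uncomputable. The alphabets grow with the machine, and we do not know what happens
for alphabets of fixed size. Finally, \cite{CHW} asks about entanglement in place
of secret bits. The lists in Section~\ref{sec:lists} depend on the factorization
\eqref{eq:factor}, which entangled parties need not obey.

\appendix[Four Combinatorial Lemmas]

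\begin{lemma}\label{lem:rigid}
If $p>4k^{10}+k^2$ is prime, then $\F_p$ has a rigid subset of size $k$.
\end{lemma}

\begin{proof}
Choose $\theta_1,\dots,\theta_k$ independently and uniformly. They fail to be
distinct with probability at most $k^2/p$. Let $\iota\ne\iota'$ be injections
$[5]\to[k]$. Some four-element set $A\subset[5]$ has $\iota(A)\ne\iota'(A)$,
because every singleton is an intersection of such sets. A M\"obius transformation
with $\theta_{\iota(r)}\mapsto\theta_{\iota'(r)}$ for all $r$ makes the two
cross-ratios indexed by $A$ equal. One of them depends on a variable that is absent
from the other. Clearing denominators thus gives a nonzero polynomial equation of
degree at most four. By the Schwartz--Zippel bound, it holds with probability at
most $4/p$. There are at most $k^{10}$ pairs $\iota,\iota'$, so some choice avoids
all these events. A transformation that fixes five points is the identity.
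\end{proof}

For the next lemma we use the theorem of Park and Pham \cite[Thm.~1.1]{PP} in the
following form. There is an absolute constant $c_0\ge1$ with this property. Let
$\mc A$ be a nonempty increasing family of subsets of $\mc U$, where
$|\mc U|\ge2$. Suppose that $\sum_{A\in\mc A_0}\rho^{|A|}>1/2$ for every family
$\mc A_0$ such that each member of $\mc A$ contains a member of $\mc A_0$. Then, for
$c_0\rho\log|\mc U|\le\rho'\le1$, a $\rho'$-random subset belongs to $\mc A$ with
probability at least $1/2$. The choice of $\Lambda$ below is the standard one from
the sunflower problem \cite{ALWZ}.

\begin{lemma}\label{lem:core}
Let $\mu$ be the distribution of a $\vartheta$-random subset of $\mc U$, where
$|\mc U|\ge2$. Let $u\ge1$ be an integer with $4c_0u\vartheta\log|\mc U|\le1$. If
$\mu(\mc F)\ge2^{-k}$, then there is $\Lambda\subseteq\mc U$ with $|\Lambda|\le k$
and
\[
\mu\{G:\ F\cap G\subseteq\Lambda\text{ for some }F\in\mc F\}\ge1-2^{-u}.
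\]
\end{lemma}

\begin{proof}
Let $\nu=\mu(\cdot|\mc F)$, and choose $\Lambda$ to maximize
$\nu\{F\supseteq\Lambda\}(2\vartheta)^{-|\Lambda|}$. The maximum is at least $1$ and
at most $2^{k-|\Lambda|}$, so $|\Lambda|\le k$. Draw $F$ from $\nu$ conditioned on
$F\supseteq\Lambda$. By maximality,
$\Pr[A\subseteq F\setminus\Lambda]\le(2\vartheta)^{|A|}$ for every $A$.

Let $\mc A$ consist of the sets that contain $F\setminus\Lambda$ for some
$F\in\mc F$. By the union bound, every family $\mc A_0$ as above has
$\sum_{A\in\mc A_0}(2\vartheta)^{|A|}\ge1$. So a $1/(2u)$-random set lies in
$\mc A$ with probability at least $1/2$. The complement of $G\sim\mu$ has density
at least $1/2$, and can be coupled to contain $u$ independent sets of this kind. It
therefore lies in $\mc A$ with probability at least $1-2^{-u}$.
\end{proof}

The third lemma rests on two results of additive combinatorics, in which $c_1$ and
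$c_2$ are absolute constants. Let $\V$ be a finite vector space over $\F_p$ and let
$J\ge2$. Call $E\subseteq\V\times\V$ an $(M,J)$-\emph{graph} if $|E|\ge M^2/J$ and
each of the maps $a$, $b$, $a+b$ takes at most $JM$ values on the pairs
$(a,b)\in E$.
\begin{itemize}
\item The first coordinates of an $(M,J)$-graph contain a set $A$ with
$|A|\ge J^{-c_1}M$ and $|A+A|\le J^{c_1}|A|$. This is the
Balog--Szemer\'edi--Gowers theorem \cite[Thm.~2.29]{TV} combined with
Pl\"unnecke's inequality.
\item If $A\subseteq\V$ is nonempty and $|A+A|\le J|A|$, then $A$ is covered by at
most $(2J)^{c_2p^3}$ cosets of a subspace of size at most $|A|$. This is Marton's
conjecture, proved by Gowers, Green, Manners and Tao \cite{GGMT}.
\end{itemize}

\begin{lemma}\label{lem:subspace}
For every $(M,J)$-graph $E$ there is a subspace $\mc C_0$ with $|\mc C_0|\le JM$
such that some coset of $\mc C_0\times\mc C_0$ contains at least $J^{-c}M^2$
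elements of $E$. The constant $c$ is computable from $p$.
\end{lemma}

\begin{proof}
Discard the first coordinates that occur in fewer than $M/(2J^2)$ pairs. What
remains is an $(M,2J)$-graph. The two cited results give a subspace $\mc C_0$ with
$|\mc C_0|\le JM$, and a coset $A_0$ of it that contains at least $J^{-O(1)}M$ of
the remaining first coordinates.

For a coset $B$ of $\mc C_0$ put $e_B=|E\cap(A_0\times B)|$. Then
$\sum_Be_B\ge J^{-O(1)}M^2$. Let $n_B$ count the second coordinates of $E$ that lie
in $B$, and let $n'_B$ count the sums that lie in $A_0+B$. A pair is determined by
$b$ and $a+b$, so $e_B\le n_Bn'_B$. By the Cauchy--Schwarz inequality,
$\sum_B\sqrt{e_B}\le JM$. Hence
$\max_B\sqrt{e_B}\ge\sum_Be_B/(JM)\ge J^{-O(1)}M$.
\end{proof}

The last lemma uses the theorem of Friedgut, Kalai and Naor \cite{FKN}. If a
function $\{\pm1\}^m\to\{\pm1\}$ has Fourier weight $1-\gamma$ on degree one, then
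it differs from a coordinate, or from the negative of one, with probability
$O(\gamma)$. Here and in the lemma, the implied constants are absolute.

\begin{lemma}\label{lem:iso}
Let $\mc P\subseteq\{0,1\}^m\times\{0,1\}^m$ satisfy
$|d_H(f,g)-d_H(f',g')|\le\zeta m$ for all $(f,f'),(g,g')\in\mc P$. Call a random
element $(f,f')$ of $\mc P$ \emph{nearly uniform} if $f$ can be coupled to a
uniform word $W$ with $\E\,d_H(f,W)\le\zeta m$. There are a permutation $\pi$ and a
word $f_0$ such that every nearly uniform element satisfies
\[
\E\,d_H\big(f',(f\circ\pi)\oplus f_0\big)=O(\zeta m).
\]
\end{lemma}

\begin{proof}
We may assume that a nearly uniform element exists. For $w\in\{0,1\}^m$ choose
$(g,g')\in\mc P$ with $g$ nearest to $w$, and put $\Phi(w)=g'$ and $r(w)=d_H(w,g)$.
Then $\E\,r(W)\le\zeta m$ for uniform $W$. For any coupling of two uniform words,
\begin{equation}\label{eq:isom}
\E\,\big|d_H(\Phi W,\Phi W')-d_H(W,W')\big|\le3\zeta m .
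\end{equation}
Let $\psi_k$ be the Fourier weight of $(-1)^{\Phi_i}$ on degree $k$, averaged over
$i$. Take $W,W'$ with independent coordinate pairs of correlation $\rho$. Then
\eqref{eq:isom} gives $|\sum_k\rho^k\psi_k-\rho|\le6\zeta$. For $\rho=0$ this says
$\psi_0\le6\zeta$. For $\rho=1/2$ it gives
\[
\tfrac12-6\zeta\le\psi_0+\tfrac12\psi_1+\tfrac14(1-\psi_1),
\]
so $\psi_1\ge1-48\zeta$. Applying the Friedgut--Kalai--Naor theorem to each
coordinate, we get a map $\pi:[m]\to[m]$ and a word $f_0$ with
\begin{equation}\label{eq:dict}
\E\,d_H\big(\Phi W,(W\circ\pi)\oplus f_0\big)=O(\zeta m).
\end{equation}

Let $A$ be the complement of the range of $\pi$, and take $W'=W\oplus1_A$. Then
$W'\circ\pi=W\circ\pi$, so \eqref{eq:isom} and \eqref{eq:dict} give
$|A|=O(\zeta m)$. Changing $|A|$ values makes $\pi$ a permutation and preserves
\eqref{eq:dict}.

Finally, let $(f,f')$ be nearly uniform and coupled to $W$. Then
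$d_H(f',\Phi W)\le d_H(f,W)+r(W)+\zeta m$ and
$d_H(f\circ\pi,W\circ\pi)=d_H(f,W)$. The lemma follows from \eqref{eq:dict}.
\end{proof}

\end{document}
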